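# Quantum block encoding of semiseparable matrices at the spectral norm with a constant number of table look-ups

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of working with a quantum block encoding (QBE) grows with its subnormalization factor $\alpha$, whose ideal value is the spectral norm of the encoded matrix. For an $N\times N$ one-pair semiseparable matrix $S$, Antonioli, Boito, Del Corso and Porcelli obtained a factor of order $N^2$, times a function of the generators, with 12 oracle calls and polylogarithmic depth.

We show that any given $\alpha\ge\|S\|_2$, including $\alpha=\|S\|_2$, is attained with a number of calls that depends neither on $N$ nor on the accuracy $\varepsilon$. The oracle reads a table of $O(N)$ words, computed once from the generators and $\alpha$ with $O(N)$ exact arithmetic operations. The rest of the circuit has depth $O(\log\log(N/\varepsilon))$. Six calls suffice for $\alpha=21\|S\|_2$. The encoding at the spectral norm extends to all real quasiseparable matrices of order $r$, with $O(r)$ calls.

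The preprocessing cannot be omitted. If the oracles only return generator entries in $[-1,1]$, and $\|S\|_2\le\alpha/2$ with $1\le\alpha\le N$, then the optimal number of calls is $\min\{N/\alpha,\sqrt N\}$ up to logarithmic factors.

## 1 Introduction

Quantum algorithms for linear algebra usually access a matrix $A$ through a unitary whose leading block is $A/\alpha$. The number of times this unitary is used typically grows linearly with $\alpha$ [11]. A good block encoding should therefore be cheap and have $\alpha$ close to $\|A\|_2$. For dense matrices these two goals conflict, and one has to exploit structure.

Antonioli, Boito, Del Corso and Porcelli [1] consider the one-pair matrices $S_{ij}=u_{\min(i,j)}v_{\max(i,j)}$. They write $S$ as a product of five diagonal and triangular factors and encode each of them. Put $M_u=\max|u_i|$, $M_v=\max|v_i|$ and $c=\sqrt{\pi^2-1}/\pi$, and assume $m_u=\min|u_i|>0$. Their main theorem gives
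$$\alpha=\frac{2N^2M_u^2M_v}{c^4m_u}$$
with $2\log_2N+7$ ancillas, 12 oracle calls and polylogarithmic depth. They ask whether $N^2$ can be lowered to $N$.

The standard entrywise encoding ([11, Lemma 48], [18, Lemma 3.2]) already gives $\alpha=NM_uM_v$ with four calls to the generators. This can still be far from the norm. For $u_i=2^i$ and $v_i=2^{-i}$ one has $\|S\|_2<3$, while both factors above are exponential in $N$. Rescaling by the largest entry of $S$ only brings the second one down to $N$.

Hierarchical methods come closer. Nguyen, Kiani and Lloyd [18] encode a matrix as a sum over $\log N$ levels of low-rank blocks, and reach $\alpha=\Theta(\|A\|_2)$ for certain decaying kernels. Applied to $S$, with the singular vectors of the blocks stored as in [13], their lemmas give $\alpha=O(\|S\|_2\log N)$ with $O(\log N)$ calls. Singular value amplification [11] then gives $\alpha=O(\|S\|_2)$ with polylogarithmically many calls. Tang and Lai [23] treat hierarchically block separable matrices, with a factor that grows along the recursion. Zhuang et al. [24] assemble given encodings of blocks with optimal weights.

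General synthesis results are also relevant. A single state can be prepared with a constant number of oracle calls [20]. Any unitary can be implemented to constant error with $\mathrm{polylog}(N)$ calls, although no efficient construction of the oracle is provided [19]. The three-query algorithm of [17] uses queries that act on $N$ registers.

In this work we reach the spectral norm itself with a constant number of calls to a table of linear size. The table is computed from the generators in linear time, and no assumption is made on their size or on their zeros.

| Encoding | $\alpha$ | Calls | The oracle returns |
|---|---|---|---|
| Antonioli et al. [1] | $2N^2M_u^2M_v/(c^4m_u)$ | 12 | generator entries |
| Entrywise [11, 18] | $NM_uM_v$ | 4 | generator entries |
| Hierarchical, amplified [11, 13, 18] | $O(\Vert S\Vert_2)$ | $\mathrm{polylog}(N/\varepsilon)$ | precomputed words |
| Theorem 8 | $21\Vert S\Vert_2$ | 6 | precomputed words |
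| Theorem 13 | $\Vert S\Vert_2$ | 792 | precomputed words |

In the last two rows the depth outside the calls is $O(\log\log(N/\varepsilon))$. Theorem 13 needs one ancilla, besides work qubits that return to zero up to the error $\varepsilon$, and it covers quasiseparable matrices of any order. Theorem 16 determines, up to logarithmic factors, what can be achieved with the generator oracles alone.

Sections 2 and 3 introduce the matrices and the cost model. Section 4 describes a state preparation routine. Section 5 builds the two encodings, and Section 6 treats the model without preprocessing.

Several ingredients are adapted from earlier work. Lemma 2 is the dyadic blocking used for weighted Hardy inequalities [12, 16]. Lemma 6 uses Shannon's code [22] and is related to alias and rejection sampling [2, 14, 15]. Lemmas 10 and 11 are versions of the orthogonal embedding and cascade factorization of time-varying systems [8]; see also the factorization of unitary $k$-Hessenberg matrices in [5]. A dyadic factorization of a particular chain of rotations appears in [7]. To our knowledge, the new contributions are Theorems 8, 13 and 16. Their key step is that a chain of $N$ plane rotations can be applied with a constant number of calls.

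## 2 One-pair and quasiseparable matrices

The matrices to be encoded are real, of size $N=2^n\ge2$, with indices starting at $0$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

**Definition 1** ([10])**.** A matrix $A$ is *quasiseparable of order $r$* if
$$A_{ij}=\begin{cases}p_i\,a_{i-1}\cdots a_{j+1}\,q_j& i>j,\\ d_i& i=j,\\ g_i\,b_{i+1}\cdots b_{j-1}\,h_j& i<j,\end{cases}$$
for *generators* $a_k,b_k\in\mathbb R^{r\times r}$, $p_k,g_k\in\mathbb R^{1\times r}$, $q_k,h_k\in\mathbb R^{r}$ and $d_k\in\mathbb R$.

A one-pair matrix $S(u,v)$ has order one: take $a_k=b_k=1$, $q_k=g_k=u_k$, $p_k=h_k=v_k$ and $d_k=u_kv_k$.

Let $\mu(A)$ be the largest of the numbers $|A_{kk}|$ and of the norms of the blocks $A(k{:}N{-}1,\,0{:}k{-}1)$ and $A(0{:}k{-}1,\,k{:}N{-}1)$. Clearly $\mu(A)\le\|A\|$. In order one each of these blocks is an outer product. The norms of the factors satisfy first-order recurrences in $k$, so $\mu(A)$ can be computed with $O(N)$ operations.

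The following lemma shows that, after the indices are suitably grouped, the entries decay geometrically with the distance between groups.

**Lemma 2.** *Let $A$ be quasiseparable of order one with $\mu(A)\le1$, and let $t\ge1$ be an integer. With $O(N)$ operations one can compute a partition of $\{1,\dots,N-1\}$ into consecutive intervals $\Gamma_1,\Gamma_2,\dots$, called groups, real numbers $x_k,y_k$, and integers $0=f_1\le\dots\le f_{N-1}\le tN$ with the following properties. Here $e_k$ is the number of the group containing $k$.*

1. *For every group $\Gamma$ we have $\sum_{k\in\Gamma}x_k^2\le1$ and $\sum_{k\in\Gamma}y_k^2\le1$.*
2. *For $1\le k\le i\le N-1$,*
$$A_{i,k-1}=2^{\,1-(e_i-e_k)}\,y_i\,x_k\,\tau_{ik},\qquad 0\le\tau_{ik}\le1,\qquad \bigl|\tau_{ik}-2^{-(f_i-f_k)}\bigr|\le2^{-t}.$$

*Proof.* Let $T$ be the lower triangular matrix with entries $T_{ik}=A_{i,k-1}=p_ia_{i-1}\cdots a_kq_{k-1}$ for $k\le i$. Cut $\{1,\dots,N-1\}$ between $k$ and $k+1$ whenever $a_k=0$. Then $T_{ik}=0$ if $i$ and $k$ lie in different parts. In a part with first index $k_0$, put
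$$\pi_k=a_{k-1}\cdots a_{k_0}\neq0,\qquad \hat y_k=p_k\pi_k,\qquad \hat x_k=q_{k-1}/\pi_k .$$
Inside the part, $T_{ik}=\hat y_i\hat x_k$ for $k\le i$. If a part begins with an index $k$ such that $\hat x_k=0$, then row $k$ and column $k$ of $T$ vanish. In that case make $\{k\}$ a part of its own, with $\hat x_k=1$ and $\hat y_k=0$, and repeat.

Let $\rho_k^2$ be the sum of $\hat x_l^2$ over the indices $l\le k$ in the part of $k$. This number is now positive. Put
$$\lambda_k=\lceil\log_2\rho_k\rceil,\qquad x_k=2^{-\lambda_k}\hat x_k,\qquad y_k=2^{\lambda_k-1}\hat y_k .$$
The groups are the maximal intervals inside a part on which $\lambda_k$ is constant.

Take a group $\Gamma=\{k_1,\dots,k_2\}$ with common value $\lambda$. Then $\sum_\Gamma\hat x_k^2\le\rho_{k_2}^2\le4^\lambda$. Consider the submatrix of $T$ with rows in $\Gamma$ and columns $l\le k_1$. Its norm is $\rho_{k_1}(\sum_\Gamma\hat y_i^2)^{1/2}$, and it lies in $A(k_1{:}N{-}1,\,0{:}k_1{-}1)$, so this norm is at most $1$. Since $\rho_{k_1}>2^{\lambda-1}$, property 1 follows.

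Set $\tau_{ik}=2^{(e_i-e_k)-(\lambda_i-\lambda_k)}$ if $i$ and $k$ are in the same part, and $\tau_{ik}=0$ otherwise. This gives the formula for $A_{i,k-1}$, with $0\le\tau_{ik}\le1$. Finally define
$$f_{k+1}-f_k=\begin{cases}0&\text{inside a group,}\\ \min\{\lambda_{k+1}-\lambda_k-1,\,t\}&\text{between two groups of one part,}\\ t&\text{between two parts.}\end{cases}$$
If no increment between $k$ and $i$ equals $t$, then $\tau_{ik}=2^{-(f_i-f_k)}$. Otherwise both numbers lie in $[0,2^{-t}]$. ∎

## 3 Quantum circuits and block encodings

**Definition 3.** The *block* of a unitary $U$ on $m+n$ qubits is $(\langle0^m|\otimes I)U(|0^m\rangle\otimes I)$. If this block $X$ satisfies $\|A-\alpha X\|\le\varepsilon$, then $U$ is an *$(\alpha,m,\varepsilon)$-block encoding* of $A$.

As in [1], scratch qubits that are always restored exactly to zero are not counted in $m$.

### 3.1 Cost model

Fix a relative accuracy $0<\varepsilon\le1/2$ and put $w=\log_2(N/\varepsilon)$. A *word* has $O(w)$ bits. The data are kept in a classical table $\mathcal T$ of words, and a *call* is the unitary
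$$|a\rangle|z\rangle\mapsto|a\rangle|z\oplus\mathcal T[a]\rangle .$$
This is the QRAM model, which [1] also allows, together with classical preprocessing. A call is its own inverse. Cell $0$ always holds the zero word, so a call can be switched off by sending it there. Our circuits depend only on $N$, $r$ and $\varepsilon$; the matrix enters only through the table.

Preprocessing is measured in exact real operations. These include square roots, comparisons, rounding, and extracting or shifting binary exponents.

We call a circuit *light* if, apart from its calls, it has $O(w^2)$ one- and two-qubit gates, $O(w^2)$ qubits and depth $O(\log w)$. Addition, comparison, shifting, counting leading zeros and multiplication of words have Boolean circuits of size $O(w^2)$ and depth $O(\log w)$. Their fan-out can be bounded at constant cost [25], so their reversible versions are light. The reflection about the zero state of $O(w^2)$ qubits is light too. A controlled light circuit is light, since the control can be copied by a tree of CNOT gates.

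### 3.2 Amplitudes and linear combinations

Suppose a register holds a signed number $\theta\in[-1,1]$ with $t=O(w)$ fractional bits. Apply Hadamard gates to $t$ ancillas, and flip a flag if they hold an integer that is at least $2^t|\theta|$. Then repeat the Hadamard gates and apply $Z$ to the sign bit. This light circuit has amplitude exactly $\theta$ on the zero state of the ancillas and the flag [21]. We say that it *applies the amplitude $\theta$*.

Suppose that a fixed number of light circuits, with at most $q$ calls each, have blocks $X_i$. The usual linear combination of unitaries [11] is a light circuit whose block is any prescribed convex combination of the $X_i$. It also needs only $q$ calls. Indeed, we concatenate the tables and include the selection register in the address, so that the $j$-th calls of all the circuits become a single call.

### 3.3 Amplification

The first lemma is oblivious amplitude amplification [4, 11] with a fixed number of rounds. Put $s=\sin(\pi/66)$. Since $\pi<22/7$, we have $1/s>21$.

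**Lemma 4.** *Let $C$ be orthogonal, and let the block $X$ of $U$ satisfy $\|X-sC\|\le\eta$. Let $\Sigma=(2|0^m\rangle\langle0^m|-I)\otimes I$ and $V=U(\Sigma U^\dagger\Sigma U)^{16}$. There is an absolute constant $K_0$ such that, for every unit vector $\psi$,*
$$\bigl\|V|0^m\rangle|\psi\rangle-|0^m\rangle C|\psi\rangle\bigr\|\le K_0\sqrt\eta .$$

*Proof.* The block of $V$ is $XP(X^\dagger X)$, where $xP(x^2)=T_{33}(x)$ is the Chebyshev polynomial [11, Lemma 9 and Theorem 17]. For $X=sC$ this expression equals $T_{33}(s)\,C=\cos(16\pi)\,C=C$. It is a fixed polynomial in $X$ and $X^\dagger$, hence Lipschitz on contractions, with a constant independent of the dimension. So the block of $V$ is within $O(\eta)$ of $C$. The two unit vectors in the statement therefore have an inner product with real part $1-O(\eta)$. ∎

The second lemma is used only in Section 6.

**Lemma 5** ([11, Theorem 30])**.** *Let $U$ have block $X$, and let $\Lambda>1$, $\Lambda\|X\|\le3/4$ and $0<\eta<1/2$. A circuit with $O(\Lambda\log(\Lambda/\eta))$ uses of $U$ and $U^\dagger$ has a block within $\eta$ of $\Lambda X$.*

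For $\Lambda\le1$, one use of $U$ and a one-qubit rotation give the block $\Lambda X$.

## 4 State preparation with one call

We do not need to prepare a given vector. It is enough to prepare one that dominates it entrywise up to a constant. This can be done exactly and without garbage.

**Lemma 6.** *Let $z_1,\dots,z_m$ satisfy $\sum z_k^2\le1$, with $m\le N$. With $O(m)$ operations one can compute weights*
$$\omega_k\ge\tfrac25z_k^2,\qquad\omega_k>0,\qquad\sum_k\omega_k=1,$$
*a header word $\mathsf H$, and a section of at most $10m$ table cells, with the following property. A fixed light circuit with one call maps*
$$|\mathsf H\rangle|0\rangle\mapsto|0\rangle\sum_k\sqrt{\omega_k}\,|\mathsf R_k\rangle .$$
*The $\mathsf R_k$ are distinct nonzero words, called records, and each may carry $O(w)$ further bits of our choice. The circuit maps the zero header to the zero word.*

*Proof.* The lengths $\lceil-\log_2(\frac45z_k^2+\frac1{5m})\rceil$ satisfy Kraft's inequality, so there is a binary prefix code with these lengths. Its tree has depth at most $\log_2(10m)$, and hence $O(m)$ nodes. Suppress every node that has a single child. This gives a complete prefix code $c_1,\dots,c_m$ whose lengths $\ell_k$ have not increased. The weights $\omega_k=2^{-\ell_k}$ sum to one and satisfy $\omega_k\ge\frac25z_k^2+\frac1{10m}$.

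Let $D=\max\ell_k$, and reserve $2^D\le10m$ cells starting at an address $o\ge1$. The header is $\mathsf H=(o,D)$. The record $\mathsf R_k$ contains $\mathsf H$, $c_k$, $\ell_k$ and the further data. For each $D$-bit string $\chi$, read as an integer, cell $o+\chi$ holds the record $\mathsf R_k$ for which $c_k$ is a prefix of $\chi$.

The circuit applies Hadamard gates to the first $D$ qubits of an auxiliary register, and reads cell $o+\chi$. The state is then
$$|\mathsf H\rangle\sum_k2^{-\ell_k/2}\,|c_k\rangle|+\rangle^{\otimes(D-\ell_k)}|0\cdots0\rangle\,|\mathsf R_k\rangle .$$
Controlled by the record, the circuit undoes the Hadamard gates in positions $\ell_k+1,\dots,D$, erases $c_k$ and erases $\mathsf H$. On the zero header it reads cell $0$ and does nothing else. ∎

The same procedure applies to the code $1,\,01,\,\dots,\,0^{t-1}1,\,0^t$, where counting leading zeros replaces the call. So for $t=O(w)$ a light circuit without calls prepares
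$$\sum_{\delta=0}^t\sqrt{\gamma_\delta}\,|\delta\rangle,\qquad\gamma_\delta=2^{-\delta-1}\ \ (\delta<t),\qquad\gamma_t=2^{-t}.\tag{1}$$

## 5 QBE for one-pair and quasiseparable matrices

We first encode matrices of order one within a constant factor of their norm. For orthogonal matrices, Lemma 4 removes this factor. We then show that every quasiseparable contraction is a block of a short product of orthogonal matrices of order one.

### 5.1 QBE of the triangular part

**Proposition 7.** *Let $A$ be quasiseparable of order one with $\mu(A)\le1$, let $L$ be its strictly lower triangular part, and let $1\le t=O(w)$. There is a light circuit with six calls and $O(w)$ ancillas whose block is within $5\cdot2^{-t}$ of $L/10$. Its table has $O(N)$ words and is computed with $O(N)$ operations.*

*Proof.* Apply Lemma 2. In each group, apply Lemma 6 to the numbers $y_k$, obtaining weights $\omega_k$ and *row records* $\mathsf r_k$. Apply it also to the numbers $x_k$, obtaining weights $\omega'_k$ and *column records* $\mathsf c_k$. The numbers
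$$\bar y_k=y_k\sqrt{2/(5\omega_k)},\qquad\bar x_k=x_k\sqrt{2/(5\omega_k')}$$
lie in $[-1,1]$. Let $\tilde y_k,\tilde x_k$ be their truncations toward zero to $t$ fractional bits. The record $\mathsf r_k$ carries the row index $k$ and the values $e_k,f_k,\tilde y_k$. The record $\mathsf c_k$ carries the column index $k-1$ and the values $e_k,f_k,\tilde x_k$.

The table contains the sections of Lemma 6, the records listed by row or column index, and the headers listed by group number. Row $0$, column $N-1$ and all unused group numbers are assigned the zero word. Group numbers out of range are redirected to cell $0$. This takes $O(N)$ words.

Define a circuit $P_c$ that acts on a column index $k-1$ as follows.

1. Load $\mathsf c_k$, and use it to erase the input index.
2. Prepare the state (1), and load the row header of group $e_k+\delta$.
3. Apply Lemma 6.

Each step makes one call. Define $P_r$ in the same way, starting from a row index $i$ and using the column header of group $e_i-\delta$. Omitting registers in the zero state, we have
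$$P_c|k-1\rangle=\sum_{\delta=0}^t\sqrt{\gamma_\delta}\,|\delta\rangle\sum_{i\in\Gamma_{e_k+\delta}}\sqrt{\omega_i}\,|\mathsf r_i\rangle|\mathsf c_k\rangle,$$
$$P_r|i\rangle=\sum_{\delta=0}^t\sqrt{\gamma_\delta}\,|\delta\rangle\sum_{k\in\Gamma_{e_i-\delta}}\sqrt{\omega'_k}\,|\mathsf r_i\rangle|\mathsf c_k\rangle .$$
If a group does not exist, the corresponding record register holds the zero word. Likewise, every term produced from column $N-1$ or from row $0$ contains a zero record.

Let $\Theta$ be the light circuit, without calls, that applies the following amplitude to $|\delta\rangle|\mathsf r_i\rangle|\mathsf c_k\rangle$. If both records are nonzero, $k\le i$ and $\delta<t$, the amplitude is the $t$-bit truncation $\theta_{ik}$ of $\tilde y_i\tilde x_k2^{-(f_i-f_k)}$. Otherwise it is zero.

The circuit $P_r^\dagger\Theta P_c$ makes six calls. Let $X$ be its block, and write $\delta=e_i-e_k$. Then
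$$X_{i,k-1}=2^{-\delta-1}\sqrt{\omega_i\omega'_k}\;\theta_{ik}\qquad\text{if }1\le k\le i\text{ and }\delta<t,$$
and all other entries vanish. On the other hand, Lemma 2 gives
$$\tfrac1{10}L_{i,k-1}=2^{-\delta-1}\sqrt{\omega_i\omega'_k}\;\bar y_i\bar x_k\tau_{ik}\qquad(1\le k\le i).$$
Four approximations separate $\theta_{ik}$ from $\bar y_i\bar x_k\tau_{ik}$. Each has error at most $2^{-t}$, and all factors lie in $[-1,1]$. Hence $|\theta_{ik}-\bar y_i\bar x_k\tau_{ik}|\le4\cdot2^{-t}$.

Let $W_\delta$ have the entry $\sqrt{\omega_i\omega'_k}$ in position $(i,k-1)$ when $e_i-e_k=\delta$, and zeros elsewhere. It consists of outer products of unit vectors, placed on disjoint sets of rows and disjoint sets of columns. So $\|W_\delta\|\le1$. Entrywise,
$$|X-L/10|\le4\cdot2^{-t}\sum_{\delta<t}2^{-\delta-1}W_\delta+\sum_{\delta\ge t}2^{-\delta-1}W_\delta .$$
The right-hand side has norm at most $5\cdot2^{-t}$, which bounds $\|X-L/10\|$. ∎

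### 5.2 QBE with six calls

**Theorem 8.** *Let $A$ be quasiseparable of order one, for instance a one-pair matrix, and let $\alpha>0$ satisfy $\alpha\ge21\mu(A)$. This holds in particular if $\alpha\ge21\|A\|$. Then a light circuit with six calls is an $(\alpha,O(w),\varepsilon\alpha)$-block encoding of $A$. Its table has $O(N)$ words and is computed with $O(N)$ operations.*

*Proof.* After rescaling $A$ we may assume $\alpha=21$ and $\mu(A)\le1$. Let $J$ be the reversal permutation, which is a NOT gate on every qubit. The matrix $JAJ$ has order one and the same value of $\mu$. Let $L$ and $L'$ be the strictly lower triangular parts of $A$ and $JAJ$, and let $\Delta$ be the diagonal part of $A$. Then
$$\frac A{21}=\frac{10}{21}\cdot\frac L{10}+\frac{10}{21}\cdot\frac{JL'J}{10}+\frac1{21}\,\Delta .$$
Take $t=\lceil\log_2(5/\varepsilon)\rceil$. Proposition 7 encodes $L/10$ and $L'/10$ within $\varepsilon$. To encode $\Delta$ within $2^{-t}$, load the truncation of $d_i$, apply it as an amplitude and unload it. The linear combination of Section 3.2 has six calls and a block within $\varepsilon$ of $A/21$. ∎

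### 5.3 Factorization into sweeps

We now work in $\mathbb R^{4N}$. The coordinates $0,\dots,2N-1$ are called *sites*, and the remaining ones form the *memory*.

**Definition 9.** A *sweep of width $m$* is a product $G_K\cdots G_1$ of orthogonal matrices of the following form. There are $m$ fixed memory coordinates and a strictly monotone sequence of sites $\nu_1,\dots,\nu_K$, and $G_k$ acts only on these memory coordinates and on the site $\nu_k$.

The transpose of a sweep is a sweep. For $x,x'\in\mathbb R^N$ we denote by $[x,x']$ the vector with $x_k$ at site $2k$, with $x'_k$ at site $2k+1$, and with zero memory.

**Lemma 10.** *Let $A$ be quasiseparable of order $r<N$ with $\|A\|\le1$. With $O(r^3N)$ operations one can compute a sweep $G$ of width $2r+1$ and a sweep $F$ of width $r$ such that*
$$FG\,[x,0]=[Ax,Bx]\qquad\text{for all }x,$$
*where $B$ is a matrix with $B^TB=I-A^TA$.*

*Proof.* Let $y=Ax$. Define $s_k,z_k\in\mathbb R^r$ by
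$$s_0=0,\quad s_{k+1}=a_ks_k+q_kx_k,\qquad z_N=0,\quad z_k=b_kz_{k+1}+h_kx_k .$$
Then $y_k=p_ks_k+d_kx_k+g_kz_{k+1}$.

*Step 1: the backward sweep.* Starting from the $r\times r$ matrix $R_0=0$, compute QR factorizations
$$\begin{bmatrix}R_kb_k\\ g_k\end{bmatrix}=F_k\begin{bmatrix}R_{k+1}\\0\end{bmatrix},$$
with $F_k$ orthogonal of size $r+1$. Define $\xi_k\in\mathbb R^r$ and $\hat y_k\in\mathbb R$ by $\xi_0=0$ and
$$\begin{bmatrix}\xi_{k+1}\\ \hat y_k\end{bmatrix}=F_k^T\begin{bmatrix}\xi_k+R_kh_kx_k\\ p_ks_k+d_kx_k\end{bmatrix}.$$
Put $\zeta_k=\xi_k+R_kz_k$. Then
$$F_k\begin{bmatrix}\zeta_{k+1}\\ \hat y_k\end{bmatrix}=\begin{bmatrix}\xi_k+R_kh_kx_k+R_kb_kz_{k+1}\\ p_ks_k+d_kx_k+g_kz_{k+1}\end{bmatrix}=\begin{bmatrix}\zeta_k\\ y_k\end{bmatrix},\tag{2}$$
with $\zeta_N=\xi_N$ and $\zeta_0=0$. Summing squared norms over $k$ gives
$$\|\xi_N\|^2+\|\hat y\|^2=\|y\|^2\le\|x\|^2.\tag{3}$$

*Step 2: the forward sweep.* Put $\sigma_k=(\xi_k,s_k)\in\mathbb R^{2r}$. We have $\sigma_0=0$, and $(\sigma_{k+1},\hat y_k)$ is a known linear function of $(\sigma_k,x_k)$. In particular $\sigma_k$ depends only on $x_0,\dots,x_{k-1}$. Let $\mathcal S_k$ be the subspace of its possible values. These subspaces are computed by a forward recursion.

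For $k=N,\dots,0$ we construct $2r\times2r$ matrices $Z_k$ such that, for all $x$,
$$\|Z_k\sigma_k\|^2\le\sum_{i<k}(x_i^2-\hat y_i^2).\tag{4}$$
By (3) we may take $Z_N\sigma_N=(\xi_N,0)$. Given $Z_{k+1}$, expand
$$\|Z_{k+1}\sigma_{k+1}\|^2+\hat y_k^2-x_k^2=\sigma_k^TM_k\sigma_k+2x_k\,\phi_k^T\sigma_k-\kappa_kx_k^2 .\tag{5}$$
The matrix $M_k$ is positive semidefinite, because the left-hand side is a sum of squares when $x_k=0$. By (4) for $k+1$, the quantity (5) is at most $\sum_{i<k}(x_i^2-\hat y_i^2)$, whatever the value of $x_k$. So it is bounded above as a function of $x_k$, and there are two cases.

- If $\kappa_k>0$, choose $Z_k$ with $Z_k^TZ_k=M_k+\phi_k\phi_k^T/\kappa_k$, and put $x_k'=(\kappa_kx_k-\phi_k^T\sigma_k)/\sqrt{\kappa_k}$.
- Otherwise $\kappa_k=0$ and $\phi_k$ is orthogonal to $\mathcal S_k$. Choose $Z_k$ with $Z_k^TZ_k=M_k$, and put $x'_k=0$.

In both cases (5) equals $\|Z_k\sigma_k\|^2-(x'_k)^2$ for $\sigma_k\in\mathcal S_k$. Choosing $x_k$ so that $x_k'=0$ proves (4) for $k$. Moreover
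$$\|Z_k\sigma_k\|^2+x_k^2=\|Z_{k+1}\sigma_{k+1}\|^2+(x'_k)^2+\hat y_k^2\tag{6}$$
on $\mathcal S_k\times\mathbb R$. Two linear maps with the same Gram matrix differ by an orthogonal factor. So there is an orthogonal matrix $G_k$ of size $2r+2$ with
$$G_k\,(Z_k\sigma_k,\ 0,\ x_k)=(Z_{k+1}\sigma_{k+1},\ x'_k,\ \hat y_k)\qquad\text{on }\mathcal S_k\times\mathbb R .$$

*Step 3: assembly.* The sweep $G$ uses $2r+1\le2N$ memory coordinates. For $k=0,\dots,N-1$ it applies $G_k$ to them and to site $2k$, and then swaps the last of them with site $2k+1$. Starting from $[x,0]$, it leaves $\hat y$ on the even sites, $x'$ on the odd sites and $(\xi_N,0)$ in the memory.

For $k=N-1,\dots,0$, the sweep $F$ applies $F_k$ to the first $r$ memory coordinates and to site $2k$. By (2) the result is $[y,x']$. Write $x'=Bx$. Since $FG$ is orthogonal, $A^TA+B^TB=I$. Each index $k$ requires a constant number of factorizations and products of matrices of size $O(r)$. ∎

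**Lemma 11.** *A sweep of width $m\ge1$ can be written as $YC_m\cdots C_1$, and also as $C'_1\cdots C'_mY'$. Here the $C_l$ and $C'_l$ are sweeps of width one, and $Y,Y'$ are orthogonal and act only on the memory. The factors are computed with $O(m^3N)$ operations.*

*Proof.* Let the sweep be $G_K\cdots G_1$, and put $Y_0=I$. The matrix $G_kY_{k-1}$ acts on the $m$ memory coordinates and on the site $\nu_k$. Multiply it on the right by $m$ rotations, the $l$-th one in the plane of $\nu_k$ and the $l$-th memory coordinate. Choose them so that row $\nu_k$ becomes the corresponding row of the identity. By orthogonality the same then holds for column $\nu_k$. Thus
$$G_kY_{k-1}=Y_k\,E_{k,m}\cdots E_{k,1},$$
where $Y_k$ acts only on the memory and $E_{k,l}$ is a rotation in the $l$-th plane. By induction,
$$G_K\cdots G_1=Y_K\,(E_{K,m}\cdots E_{K,1})\cdots(E_{1,m}\cdots E_{1,1}).$$
The rotations $E_{k,l}$ and $E_{k',l'}$ commute when $k\ne k'$ and $l\neq l'$. So the product can be reordered as $Y_KC_m\cdots C_1$ with $C_l=E_{K,l}\cdots E_{1,l}$. For the second form, apply the first to the transposed sweep. ∎

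**Lemma 12.** *A sweep of width one is quasiseparable of order one, and its generators are computed with $O(N)$ operations.*

*Proof.* Transposition preserves the order, so we may assume that the sites increase. After inserting identities, we may assume that all sites are visited. Let $m_0$ be the memory coordinate used. Write the action of the factor at site $k$ on the pair (memory, site) as
$$(\zeta,x)\mapsto(a_k\zeta+q_kx,\ p_k\zeta+d_kx).$$
For $k\ge2N$ set $a_k=1$ and $q_k=0$, with $p_{m_0}=1$ and $p_k=0$ otherwise. Then every entry of the sweep below the diagonal equals $p_ia_{i-1}\cdots a_{j+1}q_j$.

Above the diagonal only column $m_0$ can be nonzero. Its entry at site $i$ is $p_ia_{i-1}\cdots a_0$. So we take $g$ equal to this column, $b_k=1$, and $h$ the $m_0$-th unit vector. The diagonal entries are $d_k$ at the sites, $a_{2N-1}\cdots a_0$ at $m_0$, and $1$ elsewhere. ∎

### 5.4 The final block encoding

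**Theorem 13.** *Let $A\in\mathbb R^{N\times N}$, $N=2^n$, be quasiseparable of order $1\le r<N$. Suppose we are given its generators, a number $\alpha>0$ with $\alpha\ge\|A\|$, and $0<\varepsilon\le1/2$. Put $w=\log_2(N/\varepsilon)$.*

*With $O(r^3N)$ operations one can compute a table of $O(rN)$ words with the following property. A circuit $V$ that depends only on $N,r,\varepsilon$ satisfies, for every unit vector $\psi$,*
$$\Bigl\|\,V|0\rangle_{\rm work}|0\rangle|\psi\rangle-|0\rangle_{\rm work}\Bigl(|0\rangle\,\frac A\alpha|\psi\rangle+|1\rangle\,B|\psi\rangle\Bigr)\Bigr\|\le\varepsilon,$$
*where $B^TB=I-A^TA/\alpha^2$. The circuit makes $198(3r+1)$ calls. Apart from the calls it has $O(rw^2)$ gates, depth $O(r\log w)$ and $O(w^2)$ work qubits.*

*In particular, every nonzero one-pair matrix $S$ has a block encoding with $\alpha=\|S\|$ and error $\varepsilon\|S\|$ that makes $792$ calls. It uses one ancilla, besides work qubits that return to zero up to $\varepsilon$.*

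*Proof.* Apply Lemma 10 to $A/\alpha$. By Lemma 11,
$$FG=Y\,C_r\cdots C_1\,C'_1\cdots C'_{2r+1}\,Y' .$$
Both $[x,0]$ and $[Ax/\alpha,Bx]$ have zero memory, so $Y'$ fixes the first vector and $Y^T$ fixes the second. Therefore the product of the $3r+1$ sweeps of width one already maps $[x,0]$ to $[Ax/\alpha,Bx]$.

Identify the coordinates of $\mathbb R^{4N}$ with the basis states of $n+2$ qubits. The lowest bit is the ancilla, and the middle $n$ bits form the system register. The highest bit separates sites from memory. It is zero before and after the product, and we count it as a work qubit.

Let $C$ be one of the sweeps. By Lemma 12 it has order one, and $\mu(C)\le\|C\|=1$. Since $1/s>21$, Theorem 8 applies to $C$ with subnormalization $1/s$ and accuracy
$$\eta=\Bigl(\frac{\varepsilon}{K_0(3r+1)}\Bigr)^2,$$
where we may assume $K_0\ge1$. As $r<N$, the word length is still $O(w)$. We obtain a light circuit with six calls whose block is within $\eta$ of $sC$.

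Lemma 4 uses this circuit or its inverse $33$ times, for a total of $198$ calls. It applies $C$ and returns the ancillas to zero, up to an error $\varepsilon/(3r+1)$. We apply the $3r+1$ sweeps one after the other, with the same ancillas as work space. The errors add up to at most $\varepsilon$. The table is the concatenation of $3r+1$ tables of $O(N)$ words. ∎

### 5.5 Some considerations about the encoding

An exact block encoding always has $\alpha\ge\|A\|$, so the subnormalization in Theorem 13 is the smallest possible.

**Remark 14** (Finding $\alpha$)**.** Theorem 8 needs no knowledge of the norm, since $\mu(A)$ is computed in linear time. For Theorem 13, the recursion in Lemma 10 provides a test.

Whenever the recursion can be completed, (6) gives $B^TB=I-A^TA$, with $B$ lower triangular and $B_{kk}=\sqrt{\kappa_k}$. So $\|A\|<1$ holds exactly when the recursion produces $\kappa_k>0$ for all $k$. The Frobenius norm is computed from the generators with $O(r^3N)$ operations, and $\|A\|_F/\sqrt N\le\|A\|\le\|A\|_F$. For $0<\delta<1$, bisection on $\log\alpha$ therefore finds $\alpha\in[\|A\|,(1+\delta)\|A\|]$ with $O(\log(2n/\delta))$ tests. The quantum circuit does not depend on $\delta$.

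**Remark 15** (Circuits without QRAM)**.** A call to a table of $K$ words can be carried out with $O(Kw)$ gates and qubits in depth $O(\log(Kw))$. One copies the address $K$ times, tests each copy against one address, writes the selected word, adds the results along a tree and uncomputes. For fixed $r$, Theorem 13 makes a constant number of calls. It thus yields an ordinary circuit with $\alpha=\|A\|$, with $O(Nw+w^2)$ gates and qubits, and with total depth $O(\log N+\log\log(1/\varepsilon))$.

## 6 QBE without preprocessing

We now return to oracles that only give the entries $u_i$ and $v_i$. Assume that these entries lie in $[-1,1]$ and are returned exactly, as fixed-point numbers with at least $n+3$ fractional bits. In this section only calls are counted.

Let $\mathcal Q(N,\alpha,\varepsilon)$ be the least number of calls made by a single circuit that is an $(\alpha,m,\varepsilon\alpha)$-block encoding of $S(u,v)$, for some $m$, whenever $\|S(u,v)\|\le\alpha/2$.

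**Theorem 16.** *There are absolute constants $c_1,c_2>0$ such that, for $1\le\alpha\le N$ and $0<\varepsilon\le1/32$,*
$$c_1\min\Bigl\{\frac N\alpha,\sqrt N\Bigr\}\le\mathcal Q(N,\alpha,\varepsilon)\le c_2\min\Bigl\{\frac N\alpha,\sqrt N\Bigr\}\log^3\frac N\varepsilon .$$
*The lower bound holds even if $u_i=1$ for all $i$.*

*Proof. Lower bound.* We use the hybrid argument of [3]. Choose powers of two $k\ge1$ and $\theta\le1$ with
$$\alpha/4<\theta\sqrt{2Nk}\le\alpha/2 .$$
If $\alpha^2\ge8N$, take $\theta=1$ and $k$ the largest power of two not exceeding $\alpha^2/(8N)$. Otherwise take $k=1$; then $\theta>1/(4\sqrt{2N})$, so $\theta$ is representable. Split $\{N/2,\dots,N-1\}$ into $K=N/(2k)$ sets of size $k$. In both cases $\sqrt K\ge\min\{2N/\alpha,\sqrt{N/2}\}$.

For each of these sets $E$, let $S_E$ be the one-pair matrix with $u_i=1$, and with $v_i=\theta$ on $E$ and $v_i=0$ elsewhere. Then
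$$\|S_E\|^2\le\|S_E\|_F^2=\theta^2\sum_{i\in E}(2i+1)\le\alpha^2/4 .$$
Let $\psi$ be the uniform unit vector on $\{0,\dots,N/2-1\}$. Then $\|S_E\psi\|=\theta\sqrt{Nk/2}>\alpha/8$. The choice $v=0$ gives the zero matrix. On input $\psi$, the final states of the circuit for $S_E$ and for $v=0$ therefore differ by at least $1/8-2\varepsilon\ge1/16$.

Let $\varphi_j$ be the state before the $j$-th call when $v=0$, and let $\Pi_E$ project onto the addresses in $E$. Changing the oracle one call at a time shows that the final states differ by at most $2\sum_j\|\Pi_E\varphi_j\|$. The sets $E$ are disjoint, so by Cauchy–Schwarz this sum has average at most $2\mathcal Q/\sqrt K$ over $E$. Hence $\mathcal Q\ge\sqrt K/32$.

*Upper bound $N/\alpha$.* An entry of $S$ is loaded and unloaded with four calls. The entrywise encoding [11, Lemma 48] has block $S/N$. Apply Lemma 5 with $\Lambda=N/\alpha$.

*Upper bound $\sqrt N$.* Consider first an $m\times m$ block $yx^T$ of $S$, where $x$ and $y$ are subvectors of the generators. We have $\|x\|\|y\|\le\alpha/2$. Let $0<\eta<1/2$.

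Find $x_{\max}=\max|x_j|$ by quantum maximum finding [9]. If it is nonzero, the mean of $x_j^2/x_{\max}^2$ is at least $1/m$. Amplitude estimation [6] then approximates this mean within $10\%$ with $O(\sqrt m)$ calls. With repetition, $O(\sqrt m\log(1/\eta))$ calls yield a number $\beta$ with $\|x\|\le\beta\le2\|x\|$, except with probability $\eta$.

Suppose $\beta>0$ is such a number. Then $x/\beta$ and $\beta y/\alpha$ have norm at most one. For either vector $z$, Hadamard gates, two calls and a controlled rotation encode the matrix $|z\rangle\langle0|/\sqrt m$. Lemma 5 turns this into $|z\rangle\langle0|/2$, within $\eta$, using $O(\sqrt m\log(2m/\eta))$ calls. Multiplying one encoding by the adjoint of the other gives $yx^T/(4\alpha)$ within $2\eta$, independently of $\beta$. If $\beta=0$ we encode the zero matrix. For an incorrect $\beta$ we clip the entries to $[-1,1]$, so that the circuit is still defined.

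Run the estimation without measurements, apply this encoding controlled by $\beta$, and undo the estimation. The resulting block is the average of the blocks over the distribution of $\beta$. It is therefore within $O(\eta)$ of $yx^T/(4\alpha)$.

Now write $S=\Delta+\sum_{\ell=0}^{n-1}S_\ell$. Here $\Delta$ is the diagonal part, and $S_\ell$ contains the entries whose two indices have their highest differing bit in position $\ell$. After bit $\ell$ of the row index is flipped, $S_\ell$ is a direct sum of blocks $yx^T$ of size $2^\ell$. The above circuit, controlled by the number of the block, encodes $S_\ell/(4\alpha)$ within $O(\eta)$. Four calls encode $\Delta/(4\alpha)$.

The uniform linear combination of these $n+1$ circuits makes
$$\sum_{\ell<n}O\bigl(2^{\ell/2}\log(N/\eta)\bigr)=O\bigl(\sqrt N\log(N/\eta)\bigr)$$
calls. Its block is $\tilde S/(4\alpha(n+1))$, where $\|\tilde S-S\|=O(n\eta\alpha)$. Choose $\eta$ of order $\varepsilon/n$ so that this error is at most $\varepsilon\alpha/2$. Then $\|\tilde S\|\le3\alpha/4$, and Lemma 5 with $\Lambda=4(n+1)$ and accuracy $\varepsilon/2$ completes the proof. ∎

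With a constant number of calls to the generators, the factor $\alpha=\Theta(N)$ asked for in [1] is thus the best possible, even under the promise that the norm is bounded by a constant. A factor comparable to such a norm requires $\Omega(\sqrt N)$ calls.

## 7 Conclusions

After linear-time preprocessing, a real quasiseparable matrix of fixed order can be block encoded at its spectral norm with a constant number of table look-ups. This includes every one-pair matrix. Without preprocessing, the worst-case cost of a comparable factor for one-pair matrices is $\sqrt N$ calls, up to logarithmic factors.

We have not tried to optimize the constants $21$ and $198$, and for moderate $N$ the six-call encoding is the more economical one. The preprocessing was analyzed in exact arithmetic, and its behavior in floating point remains to be studied. We also do not know whether a constant number of calls to a table of linear size suffices for all hierarchically semiseparable matrices of bounded rank.
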